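# Learning Adversarial MDPs with Any Number of Hard Constraints at the Unconstrained Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rates of online learning in *constrained Markov decision processes* (CMDPs) whose losses are adversarial and whose $m$ stochastic constraints are *hard*, meaning that violations cannot cancel across episodes. Transitions are unknown, feedback is bandit, and the adversary is adaptive.

For $T$ episodes of length $L$ in the standard episodic model, we give a polynomial-time algorithm whose regret and cumulative positive violation are both $\widetilde O(L\sqrt{|X||A|T})$, up to a lower-order term. This is the minimax regret of the problem without constraints. The result needs no Slater's condition, is polylogarithmic in $m$, and improves the best known bounds by a factor $\sqrt{|X|}$.

The algorithm certifies the violation of each policy before playing it. Given a policy with margin $\rho$, this yields safety in every episode with regret $\widetilde O(L^2\sqrt{|X||A|T}/\rho)$. If such a policy only exists, the same regret is attained with a violation independent of $T$, whose leading term is $L^2|X||A|/\rho$. All these leading terms have matching lower bounds. The main tool is an artificial loss that forces any no-regret learner either to change its policy slowly or to earn negative regret.

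## 1 Introduction

In reinforcement learning, a learner repeatedly acts in a Markov decision process (MDP) and tries to keep its loss small. Many applications also limit costs such as risk or expenditure, and CMDPs (Altman, 1999) model these limits. When an excess in one episode cannot be offset by slack in another, the constraints are called *hard*.

Stradi et al. (2025) introduced CMDPs with adversarial losses and stochastic hard constraints. They set three goals: sublinear positive violation, safety in every episode, and constant violation. Their bounds are at least linear in the number of states $|X|$, as are the improved ones of Zuo and Stradi (2026). Without constraints, the minimax regret is now known to be $\widetilde\Theta(L\sqrt{|X||A|T})$ (Li and Tsuchiya, 2026; Zhang, 2026). This leaves a basic question: *do hard constraints make adversarial MDPs statistically harder?*

There is a reason to suspect that they do. Regret is a signed sum, so an estimation error made now can be compensated later. A hard constraint requires accuracy for each individual policy. That policy depends on the data used to evaluate it, and an adaptive adversary can steer it towards the errors in those data. Existing algorithms therefore use confidence bounds that hold for all policies at once, at the price of the extra $\sqrt{|X|}$.

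We show that the answer is nevertheless no. Appendix A discusses related works.

### 1.1 Original contributions

Our main algorithm, Certified Policy Search (`CPS`), announces before each episode an upper bound on the violation it is about to incur. Both its regret and the sum of these certificates are of the unconstrained minimax order (Theorem 1). The other two goals follow by short reductions (Theorems 3 and 4).

The table gives the leading terms for layers of equal size, without logarithms. Each entry of the last column is optimal (Theorem 5).

| Goal | Quantity | Best previous bound | This paper |
|---|---|---|---|
| Sublinear violation | regret, violation | $L\lvert X\rvert\sqrt{\lvert A\rvert T}$ | $L\sqrt{\lvert X\rvert\lvert A\rvert T}$ |
| Safety | regret | $L^2\lvert X\rvert\sqrt{\lvert A\rvert T}/\rho$ | $L^2\sqrt{\lvert X\rvert\lvert A\rvert T}/\rho$ |
| Constant violation | violation | $\mathrm{poly}(L,\lvert X\rvert,\lvert A\rvert)/\rho^4$ | $L^2\lvert X\rvert\lvert A\rvert/\rho$ |

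The proof rests on two observations.

First, an empirical model predicts the *difference* between the costs of two nearby policies much better than it predicts either cost. The error is the product of the model error and the distance between the policies. A slowly changing policy can thus be evaluated by averaging recent observed costs and using the model only as a correction.

Second, no-regret learners need not change slowly enough, but they can be made to pay for changing. We add to the losses a *toll* whose sum over time telescopes at each state-action pair. Every fixed comparator pays little, while the learner pays its squared distance from a lagged reference policy. This payment absorbs the evaluation error.

A second toll lets the learner estimate its entire occupancy measure. This gives the optimal dependence on $|X|$, $|A|$ and $T$ even for *adversarial convex* losses and constraints, under full information (Theorem 2).

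Our bounds contain an additive term polynomial in $L,|X|,|A|$. Their optimality therefore concerns large $T$, or small $\rho$ in the last row. The unconstrained rate is not new. We include a proof of it because we need a high-probability version for adaptive losses.

## 2 Preliminaries

### 2.1 Constrained Markov decision processes

The state space $X$ consists of layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, each with at most $S$ states. There are $|A|\ge2$ actions, and an unknown kernel $P$ moves from each layer to the next. We write $z=(x,a)$ for a pair with $x\ne x_L$, and set
$$d:=LS|A|.$$
In the standard episodic model the inner layers are copies of one state space, so $d=\Theta(|X||A|)$.

Episode $t\le T$ proceeds as follows.

1. The learner selects a Markov policy, or a mixture of Markov policies.
2. Knowing this choice and the entire past, the adversary selects $\ell_t\in[0,1]^{X\times A}$.
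3. Costs $g_{t,1},\dots,g_{t,m}\in[0,1]^{X\times A}$ are drawn afresh from a fixed joint distribution with unknown means $\bar g_1,\dots,\bar g_m$.
4. The policy is run. The learner sees the trajectory, and the losses and costs of the visited pairs.

We denote by $\mathbb P^\pi$ the trajectory law of $\pi$. Its occupancy measure $q^\pi(z)$ is the probability of visiting $z$, so $\|q^\pi\|_1=L$. The set of occupancy measures is $\mathcal Q$, and $q_t$ is the one selected in episode $t$.

### 2.2 Online learning with hard constraints

Given thresholds $\alpha\in[0,L]^m$, a point $q\in\mathcal Q$ is *feasible* if $\bar g_i^\top q\le\alpha_i$ for all $i$. Regret and positive violation are
$$R_n:=\max_{q\text{ feasible}}\sum_{t\le n}\ell_t^\top(q_t-q),\qquad \mathcal V_T:=\sum_{t\le T}\max_i\,[\bar g_i^\top q_t-\alpha_i]^+ .$$
Stradi et al. (2025) put the maximum outside the sum, which gives a smaller quantity.

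The *margin* of $q$ is $\min_i(\alpha_i-\bar g_i^\top q)$, and the *Slater's parameter* is the largest margin. The three settings are:

- **Sublinear violation.** A feasible policy exists.
- **Safety.** The learner knows a policy $\pi^\diamond$ and a lower bound $\rho>0$ on its margin, and must ensure $\mathcal V_T=0$.
- **Constant violation.** The Slater's parameter $\rho$ is positive but unknown, and $\mathcal V_T$ must not grow with $T$.

For a confidence $\delta\in(0,1)$, let $\iota:=\ln(2dmT/\delta)$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\iota$. Each occurrence of $C$ is a sufficiently large absolute constant. "With high probability" (w.h.p.) means with failure probability at most $\delta/(100T)$.

## 3 Concentration bounds

Let $N_t(z)$ count the visits to $z$ before episode $t$, and let $n_t(z):=\max\{1,N_t(z)\}$. Let $\widehat P_t$ and $\widehat g_{t,i}$ be the empirical kernel and costs, set to arbitrary valid values at unvisited pairs. Trajectory laws, expectations and occupancies under $\widehat P_t$ are written $\widehat{\mathbb P}_t^\pi$, $\widehat{\mathbb E}_t^\pi$ and $\widehat q_t^{\,\pi}$.

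We use the Hellinger distance $\mathsf H(p,p'):=\|\sqrt p-\sqrt{p'}\|_2$ and the radii
$$\xi_t(z):=\min\{1,\sqrt{C\iota/n_t(z)}\},\qquad \omega_t(z):=CS\iota/n_t(z).$$

**Lemma 1.** *W.h.p., for all $t,z,i$,*
$$|\widehat g_{t,i}(z)-\bar g_i(z)|\le\xi_t(z),\quad \mathsf H^2\big(\widehat P_t(\cdot|z),P(\cdot|z)\big)\le\omega_t(z),\quad \sum_{s\le T}\frac{q_s(z)}{n_s(z)}=O(\iota).$$

We call this the *clean event*. By summation and Cauchy–Schwarz, it implies
$$\sum_t\omega_t^\top q_t=O(Sd\iota^2),\qquad \sum_t\xi_t^\top q_t=O(\iota\sqrt{LdT}).\tag{1}$$

For Markov policies $\pi,\pi'$, define
$$h_t(\pi)^2:=48\,\widehat{\mathbb E}_t^\pi\Big[1-e^{-\sum_k\omega_t(z_k)}\Big].$$
Writing $h:=h_t(\pi)+h_t(\pi')$, also define
$$\beta_t(\pi,\pi'):=\xi_t^\top(\widehat q_t^{\,\pi}+\widehat q_t^{\,\pi'})+Lh\big(2\mathsf H(\widehat{\mathbb P}_t^\pi,\widehat{\mathbb P}_t^{\pi'})+h\big).$$
Both quantities can be computed by dynamic programming.

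**Lemma 2.** *On the clean event, $\mathsf H^2(\mathbb P^\pi,\widehat{\mathbb P}_t^\pi)\le h_t(\pi)^2=O(\omega_t^\top q^\pi)$ for all $t$ and all Markov $\pi$.*

**Lemma 3.** *On the clean event, for all $t,i$ and all Markov $\pi,\pi'$,*
$$\big|\bar g_i^\top(q^\pi-q^{\pi'})-\widehat g_{t,i}^\top(\widehat q_t^{\,\pi}-\widehat q_t^{\,\pi'})\big|\le\beta_t(\pi,\pi').$$

## 4 Guaranteeing sublinear violation

`CPS` uses the following *base learner* as a black box.

**Lemma 4.** *Let $T\ge d^3$. There is a polynomial-time bandit algorithm playing Markov policies such that, for any adaptively chosen losses $c_t\in[0,1]^{X\times A}$, w.h.p.,*
$$\max_{n\le T}\max_{q\in\mathcal Q}\sum_{t\le n}c_t^\top(q_t-q)\le K_0:=C\iota^3(L\sqrt{dT}+Ld^3).$$

We assume $T\ge d^3$ in this section. Otherwise its theorems hold for arbitrary play, with $U_t=2L$. Set
$$W:=\lceil T/d\rceil,\qquad \kappa:=\sqrt{d^3/T}\le1,\qquad K:=C\iota^4(L\sqrt{dT}+Ld^3).$$

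**Algorithm 1 (`CPS`).** Run one *stage* for each $\lambda=1,2,4,\dots$. A stage restarts the base learner and all estimates, sets the reference policy $\mu$ to uniform, and divides its episodes into blocks of length $W$. In episode $t$:

1. Obtain $\pi_t$ from the base learner.
2. Let $\mathcal B_t$ contain the earlier episodes of the current block, and let $\Gamma_{s,i}$ be the total $i$-th cost observed in episode $s$. If $\mathcal B_t=\emptyset$, set $v_{t,i}=L$. Otherwise let $v_{t,i}$ be the minimum of $L$ and
$$\frac1{|\mathcal B_t|}\sum_{s\in\mathcal B_t}\Big(\Gamma_{s,i}+\widehat g_{t,i}^\top(\widehat q_t^{\,\pi_t}-\widehat q_t^{\,\pi_s})+\beta_t(\pi_t,\pi_s)\Big)+L\sqrt{\frac{C\iota}{|\mathcal B_t|}}.$$
3. Choose $i_t\in\arg\max_i(v_{t,i}-\alpha_i)$ and announce $U_t:=[v_{t,i_t}-\alpha_{i_t}]^+$.
4. Play $\pi_t$. Give the base learner the bandit feedback of
$$c_t:=\frac14\Big(1+\frac{\ell_t}\lambda+\mathbb 1\{U_t>0\}\,g_{t,i_t}+\kappa\psi_t\Big),\qquad \psi_t(x,a):=\frac{\pi_t(a|x)-\mu(a|x)}{\pi_t(a|x)+\mu(a|x)}.$$
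5. If the block is complete, replace $\mu$ by $(\mu+\bar\pi)/2$, where $\bar\pi(a|x)$ is the block average of $\pi_s(a|x)$.
6. End the stage if its certificates sum to at least $3K$.

### 4.1 Tolls and certificates

The next three lemmas concern one stage. Their sums range over an arbitrary initial segment of it. Let $\Delta_t:=\mathsf H(\mathbb P^{\pi_t},\mathbb P^\mu)$, where $\mu$ is the reference used in episode $t$.

The toll $\psi_t$ is cheap for every fixed policy, but it charges the learner for moving.

**Lemma 5.** *For every $q\in\mathcal Q$, $\sum_t\psi_t^\top q\le LW(1+\ln|A|)$. For every $t$, $\psi_t^\top q_t\ge\Delta_t^2/14$.*

The same movement controls the accuracy of all $m$ cost estimates.

**Lemma 6.** *W.h.p., there are numbers $w_t$ such that $0\le v_{t,i}-\bar g_i^\top q_t\le2w_t$ for all $t,i$, and*
$$2\sum_tw_t\le\frac\kappa{14}\sum_t\Delta_t^2+O(\iota^4L\sqrt{dT}).$$

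The two movement terms cancel in the regret inequality of the base learner.

**Lemma 7.** *W.h.p., every feasible $q$ satisfies*
$$\frac1\lambda\sum_t\ell_t^\top(q_t-q)+\sum_tU_t\le K.$$

### 4.2 Cumulative regret and positive violation

By Lemma 7, a stage with large certificates has negative regret. That regret pays for the next stage, in which the constraints have twice the relative weight. For use in Section 6, we allow negative thresholds.

**Theorem 1.** *Let $\alpha\in[-L,L]^m$ and $B(T,\delta):=C\iota^5(L\sqrt{dT}+Ld^3)$. With probability at least $1-\delta$, `CPS` satisfies*
$$U_t\ge\max_i\,[\bar g_i^\top q_t-\alpha_i]^+\quad\text{for all }t\le T.$$
*If a feasible policy exists, then on the same event*
$$\max_{n\le T}R_n\le B(T,\delta),\qquad \mathcal V_T\le\sum_{t\le T}U_t\le B(T,\delta).$$

The term $L\sqrt{dT}$ dominates when $T\ge d^5$. The algorithm runs in time polynomial in $d,m,T$ and solves no linear or convex program.

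### 4.3 Adversarial convex constraints

Suppose instead that the adversary selects convex functions $f_t,F_t$ on $[0,1]^{X\times A}$, both 1-Lipschitz in $\|\cdot\|_1$, and reveals them after episode $t$. The loss is $f_t(q_t)$ and the constraint is $F_t(q_t)\le0$. The function $F_t$ may be a maximum of infinitely many constraints.

**Theorem 2.** *Assume that some $q\in\mathcal Q$ satisfies $F_t(q)\le0$ for all $t$. There is an algorithm such that, with probability at least $1-\delta$, for every such $q$,*
$$\sum_t\big(f_t(q_t)-f_t(q)\big)\quad\text{and}\quad\sum_t[F_t(q_t)]^+$$
*are both at most $\widetilde O(L^{3/2}\sqrt{dT}+Ld^3)$.*

We do not know whether the additional $\sqrt L$ is necessary.

## 5 Guaranteeing safety

A certificate tells the learner how much weight the known policy needs.

**Algorithm 2 (`S-CPS`).** Run `CPS` with confidence $\delta/2$. In episode $t$, let $\pi_t$ and $U_t$ be its current proposal and certificate. Set
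$$\theta_t:=\frac\rho{\rho+U_t}\ \ge\ \theta_0:=\frac\rho{2L}.$$
With probability $\theta_t$, play $\pi_t$ and advance `CPS`, reporting the losses $(\theta_0/\theta_t)\ell_t$ and the observed costs. Otherwise play $\pi^\diamond$ and leave `CPS` paused.

**Theorem 3.** *With probability at least $1-\delta$, `S-CPS` has $\mathcal V_T=0$ and*
$$R_T\le\widetilde O\Big(\frac{L^2\sqrt{dT}+L^2d^3}\rho\Big).$$

## 6 Guaranteeing constant violation

The certificates remain valid when the constraints are infeasible. They can therefore test a guess of the Slater's parameter.

**Algorithm 3 (`CV-CPS`).** For $j=0,1,\dots$:

1. Set $\rho_j=2^{-j}L$ and $\delta_j=2^{-j-2}\delta$. Let $T_j$ be the least positive integer with $B(T_j,\delta_j)\le T_j\rho_j/2$.
2. Run `CPS` with horizon $T_j$, confidence $\delta_j$, zero losses and thresholds $\alpha_i-\rho_j$. Abort the run as soon as its certificates sum to more than $T_j\rho_j/2$.
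3. If the run is not aborted, let $\pi^\diamond$ be the uniform mixture of its policies. Use `S-CPS` with margin $\rho_j/2$ and confidence $\delta/2$ in all remaining episodes.

### 6.1 Cumulative regret and positive violation

**Theorem 4.** *If the Slater's parameter is $\rho>0$, then with probability at least $1-\delta$, `CV-CPS` satisfies the regret bound of Theorem 3 and*
$$\mathcal V_T\le\widetilde O\big(L^2d/\rho+Ld^3\big).$$
*Here $\widetilde O$ also hides powers of $\ln(2L/\rho)$. The violation bound does not depend on $T$, even through logarithms.*

### 6.2 Lower bounds

**Theorem 5.** *Let $S\ge C$ and $L\ge C\ln S$. For every algorithm, each of the following holds with probability at least $1/4$ on some CMDP with one constraint and fixed losses.*

1. *If $T\ge Cd$, then $R_T=\Omega(L\sqrt{dT})$. On a second feasible instance, $\mathcal V_T=\Omega(L\sqrt{dT})$.*
2. *If $\rho\le L/C$, $T\ge CL^2d/\rho^2$, and the algorithm is safe with probability at least $3/4$ whenever it is given a policy of margin $\rho$, then $R_T=\Omega(L^2\sqrt{dT}/\rho)$.*
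3. *For $\rho$ and $T$ as in item 2, with Slater's parameter $\rho$ and no policy given, $\mathcal V_T=\Omega(L^2d/\rho)$.*

## References

- Agarwal, Luo, Neyshabur, Schapire (2017). Corralling a band of bandit algorithms. COLT.
- Altman (1999). *Constrained Markov Decision Processes*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Azar, Osband, Munos (2017). Minimax regret bounds for reinforcement learning. ICML.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. Pacific J. Math.
- Dann, Li, Wei, Brunskill (2019). Policy certificates: towards accountable reinforcement learning. ICML.
- Domingues, Ménard, Kaufmann, Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT.
- Efroni, Mannor, Pirotta (2020). Exploration-exploitation in constrained MDPs. arXiv:2003.02189.
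- Foster, Han, Qian, Rakhlin (2024). Online estimation via offline estimation: an information-theoretic framework. NeurIPS.
- Jayram (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM.
- Jiang, Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. ICML.
- Jin, Jin, Luo, Sra, Yu (2020). Learning adversarial MDPs with bandit feedback and unknown transition. ICML.
- Kulkarni, Nguyen, Chang, Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- Levy, Rosenberg, Cohen, Mansour (2026). Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
- Li, Tsuchiya (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- Liu, Li, Yang (2026). Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076.
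- Liu, Zhou, Kalathil, Kumar, Tian (2021). Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS.
- Moreno, Eldowa, Gaillard, Brégère, Oudjane (2025). Online episodic convex reinforcement learning. ICML.
- Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS.
- Neu, Bartók (2013). An efficient algorithm for learning with semi-bandit feedback. ALT.
- Rosenberg, Mansour (2019). Online convex optimization in adversarial Markov decision processes. ICML.
- Sinha, Vaze (2024). Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS.
- Stradi, Castiglioni, Marchesi, Gatti (2025). Learning adversarial MDPs with stochastic hard constraints. ICML; arXiv:2403.03672.
- Tiapkin, Chzhen, Stoltz (2025). Narrowing the gap between adversarial and stochastic MDPs via policy optimization. arXiv:2407.05704.
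- Yu, Wei, Lee (2026). Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927.
- Zhang (2026). B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
- Zuo, Stradi (2026). Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153.

# Appendix

Appendix A covers related works, and Appendix B proves the results of Section 3. Appendices C–F prove the theorems. Appendix G constructs the base learner.

## A Related works

**Adversarial MDPs.** Rosenberg and Mansour (2019) obtain regret $\widetilde O(L|X|\sqrt{|A|T})$ with full information, and Jin et al. (2020) obtain it with bandit feedback. Tiapkin et al. (2025) reach square-root dependence on $|X|$ with full information. Kulkarni et al. (2026) and Levy et al. (2026) do so with bandit feedback. Li and Tsuchiya (2026) and Zhang (2026) also attain the optimal dependence on $L$.

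**Constraints.** For stochastic losses, Efroni et al. (2020) bound positive violation, Liu et al. (2021) guarantee safety, and Liu et al. (2026) study sample complexity. The closest works are Stradi et al. (2025), from which we take the three settings and the idea of mixing with a strictly feasible policy, and Zuo and Stradi (2026). The latter settles the dependence of safe learning on $T$ and on the margins. Its safe search for a large-margin policy can be run before `S-CPS`.

In relation to Theorem 2, Rosenberg and Mansour (2019) and Moreno et al. (2025) treat convex losses, with at least linear dependence on the number of states. Yu et al. (2026) treat adversarial constraints in linear CMDPs.

**Techniques.** Policy certificates are due to Dann et al. (2019). Lemma 3 has the product form familiar from doubly robust evaluation (Jiang and Li, 2016). Cancelling errors against negative regret terms is a theme of Agarwal et al. (2017). Doubling $\lambda$ is a discrete version of the exponential penalty of Sinha and Vaze (2024).

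The base learner draws on geometric resampling (Neu and Bartók, 2013), implicit exploration (Neu, 2015), approachability (Blackwell, 1956), and the total variance argument (Azar et al., 2017).

## B Omitted proofs for the concentration bounds

Write $\mathbb E_t$ for expectation conditional on what precedes the trajectory of episode $t$. We use two standard consequences of Freedman's inequality. They hold w.h.p., simultaneously for all initial segments of any $\mathrm{poly}(d,m,T)$ adapted sequences.

- **(M1)** If $Y_t\in[0,R]$, each of $\sum Y_t$ and $\sum\mathbb E_tY_t$ is at most twice the other plus $O(R\iota)$.
- **(M2)** If $|Y_t|\le R$, then $|\sum(Y_t-\mathbb E_tY_t)|=O\big(\iota\sqrt{R^2+\sum Y_t^2}\big)$.

We also use two facts about the Hellinger distance. For $0\le\phi\le R$, the triangle inequality gives
$$\big|\sqrt{\mathbb E_p\phi}-\sqrt{\mathbb E_{p'}\phi}\big|\le\sqrt R\,\mathsf H(p,p'),\qquad\text{so}\qquad \mathbb E_p\phi\le2\mathbb E_{p'}\phi+2R\,\mathsf H^2(p,p').\tag{2}$$
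For two laws of a sequence $(Y_k)$, specified by their conditional distributions,
$$\mathsf H^2(p,p')\le7\,\mathbb E_p\sum_k\mathsf H^2\big(p(\cdot|Y_{<k}),p'(\cdot|Y_{<k})\big).\tag{3}$$
This is the subadditivity lemma of Foster et al. (2024), based on Jayram (2009).

**Proof of Lemma 1.** The first claim is Hoeffding's inequality with a union bound. For the second, $\mathsf H^2\le\mathrm{KL}$, and the empirical law of $n$ samples on $S$ points has KL divergence above $u$ with probability at most $(n+1)^Se^{-nu}$. The third follows from (M1), since the sum of $1/n_t(z)$ over the visits to $z$ is at most $2+\ln T$. ∎

**Proof of Lemma 2.** Let $\Omega:=\sum_k\omega_t(z_k)$. Let $p,p'$ be $\mathbb P^\pi,\widehat{\mathbb P}_t^\pi$ in either order. Stop a trajectory at the first pair where the running sum exceeds 1, before its transition. By (3), the squared distance $\sigma^2$ between the stopped laws is at most $7\mathbb E_p[\Omega\wedge1]$.

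Stopping affects only the event $E=\{\Omega>1\}$, which is determined by the stopped trajectory. Hence (2) gives
$$\mathsf H^2(p,p')\le\sigma^2+p(E)+p'(E)\le3\sigma^2+3p(E)\le24\,\mathbb E_p[\Omega\wedge1].$$
Now use $(\Omega\wedge1)/2\le1-e^{-\Omega}\le\Omega\wedge1$. The choice $p=\widehat{\mathbb P}_t^\pi$ proves the first claim. The choice $p=\mathbb P^\pi$, together with (2), gives $\widehat{\mathbb E}_t^\pi[\Omega\wedge1]\le50\,\omega_t^\top q^\pi$, which proves the second. ∎

**Proof of Lemma 3.** Replacing $\widehat g_{t,i}$ by $\bar g_i$ costs at most the first term of $\beta_t$. Factor the probability of a trajectory $\tau$ as $\pi(\tau)P(\tau)$, the product of its action probabilities times the product of its transition probabilities. Dropping the argument $\tau$, the remaining error is at most
$$L\sum_\tau|\pi-\pi'|\,|P-\widehat P_t|\le L\,\Big\|(\sqrt\pi-\sqrt{\pi'})\big(\sqrt P+\sqrt{\widehat P_t}\big)\Big\|_2\,\Big\|(\sqrt\pi+\sqrt{\pi'})\big(\sqrt P-\sqrt{\widehat P_t}\big)\Big\|_2.$$
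By Lemma 2 and the triangle inequality, the last norm is at most $h$. The other is at most
$$\mathsf H(\mathbb P^\pi,\mathbb P^{\pi'})+\mathsf H(\widehat{\mathbb P}_t^\pi,\widehat{\mathbb P}_t^{\pi'})\le2\mathsf H(\widehat{\mathbb P}_t^\pi,\widehat{\mathbb P}_t^{\pi'})+h.\qquad∎$$

## C Omitted proofs for sublinear violation

**Proof of Lemma 5.** Fix a pair and drop it from the notation. Since $1-1/y\le\ln y$,
$$\psi_t=1-\frac{2\mu}{\pi_t+\mu}\le\ln\frac{\pi_t+\mu}{2\mu}.$$
By concavity, the sum over a complete block is at most $W\ln(\mu'/\mu)$, where $\mu'$ is the next reference. These terms telescope to at most $W\ln|A|$. An incomplete block adds at most $W$. The first claim follows from $\|q\|_1=L$.

At every state, because $\pi_t$ and $\mu$ both sum to one,
$$\sum_a\pi_t\psi_t=\frac12\sum_a\frac{(\pi_t-\mu)^2}{\pi_t+\mu}\ge\frac12\mathsf H^2\big(\pi_t(\cdot|x),\mu(\cdot|x)\big).$$
Weight by the probability of visiting $x$, sum over $x$, and apply (3). ∎

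**Proof of Lemma 6.** Put $w_t=L$ if $\mathcal B_t=\emptyset$, and otherwise
$$w_t:=\frac1{|\mathcal B_t|}\sum_{s\in\mathcal B_t}\beta_t(\pi_t,\pi_s)+L\sqrt{C\iota/|\mathcal B_t|}.$$
By Azuma's inequality, the last term bounds the absolute value of the average of $\Gamma_{s,i}-\bar g_i^\top q_s$ over $\mathcal B_t$, for all $t,i$. Lemma 3 then gives $0\le v_{t,i}-\bar g_i^\top q_t\le2w_t$.

Let $s\in\mathcal B_t$ and $h=h_t(\pi_t)+h_t(\pi_s)$. The two episodes share their reference, so
$$\mathsf H(\widehat{\mathbb P}_t^{\pi_t},\widehat{\mathbb P}_t^{\pi_s})\le\Delta_t+\Delta_s+h.$$
The radii do not increase with time. Thus Lemma 2 and (2) give
$$h^2=O(\omega_t^\top q_t+\omega_s^\top q_s),\qquad \xi_t^\top\widehat q_t^{\,\pi_s}\le2\xi_s^\top q_s+O(L\,\omega_s^\top q_s).$$
The second bound also holds for $s=t$.

Set $\vartheta:=\kappa/(84\iota)$. The inequality $2Lh\Delta\le\vartheta\Delta^2+L^2h^2/\vartheta$ yields
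$$\beta_t(\pi_t,\pi_s)\le y_t+y_s,\qquad y_s:=\vartheta\Delta_s^2+2\xi_s^\top q_s+\frac{CL^2}\vartheta\,\omega_s^\top q_s.$$
Each $y_s$ has total coefficient at most $2+\ln T\le3\iota$ in the resulting bound on $\sum_tw_t$. There are at most $d$ blocks. By (1),
$$2\sum_tw_t\le\frac\kappa{14}\sum_t\Delta_t^2+O\Big(\iota^2\sqrt{LdT}+\frac{\iota^4L^2Sd}\kappa+dL\sqrt{W\iota}\Big).$$
Finally, $LS\le d$ gives $L^2Sd/\kappa\le L\sqrt{dT}$, and $W\le2T/d$ gives $d\sqrt W\le\sqrt{2dT}$. ∎

**Proof of Lemma 7.** The losses $c_t$ lie in $[0,1]$ and are determined before the trajectory, so Lemma 4 applies. Their constant term cancels in the regret.

Replace $g_{t,i_t}$ by $\bar g_{i_t}$. This costs $O(L\sqrt{T\iota})$ uniformly in $q$, by Azuma's inequality applied once against $q_t$ and once to each coordinate. We obtain
$$\sum_t\Big(\frac{\ell_t}\lambda+\mathbb 1\{U_t>0\}\,\bar g_{i_t}+\kappa\psi_t\Big)^\top(q_t-q)\le4K_0+O(L\sqrt{T\iota}).$$
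For feasible $q$, Lemma 6 shows that the cost term of episode $t$ is at least $U_t-2w_t$. By Lemma 5, the toll terms sum to at least
$$\frac\kappa{14}\sum_t\Delta_t^2-\kappa LW(1+\ln|A|).$$
Insert the bound on $2\sum_tw_t$ and use $\kappa W\le2\sqrt{dT}$. ∎

**Proof of Theorem 1.** Apply the lemmas conditionally on the start of each stage, and take a union bound over the at most $T$ stages. The certificates are valid by Lemma 6, which does not use feasibility.

Fix a feasible $q$. By Lemma 7, a completed stage has regret at most $-2\lambda K$ against $q$, and any initial segment of a stage has regret at most $\lambda K$. With $j$ stages completed, the total regret is thus at most
$$-2K(2^j-1)+2^jK\le K.$$

No stage has regret below $-LT$, and $K\ge L$. Hence completed stages have $\lambda\le T/2$, and there are at most $1+\log_2T$ stages. Since $U_t\le2L$, the certificates of each stage sum to at most $3K+2L$. ∎

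**Proof of Theorem 2.** We again work in stages with weights $\lambda=1,2,4,\dots$. Write $\widehat q_t=\widehat q_t^{\,\pi_t}$ and $h_t=h_t(\pi_t)$.

*An occupancy certificate.* W.h.p., for all $t$ and all $V\in[-L,L]^X$,
$$\sum_zN_t(z)\big((P-\widehat P_t)V(z)\big)^2=O(L^2d\iota).\tag{4}$$
To see this, generate the transitions of each pair from its own independent sample sequence. For fixed counts and fixed $V$, the summands $Y_z$ are independent, and $\mathbb Ee^{Y_z/(CL^2)}\le2$ by Hoeffding's inequality. By convexity it suffices to consider $V\in\{-L,L\}^X$. Markov's inequality and a union bound over $(T+1)^d2^{|X|}$ choices prove (4).

Let $\nu:=\sqrt{LdT}$, and define a new toll and a remainder term:
$$\psi_t(z):=\frac{\nu\,\widehat q_t(z)}{n_t(z)}\mathbb 1\{n_t(z)>\nu\},\qquad \chi_t(z):=2L\min\{1,\sqrt{\omega_t(z)}\}\,\mathbb 1\{n_t(z)\le\nu\}.$$
Take $\|f\|_\infty\le1$, and let $V$ be the value function of $f$ under $P$ and $\pi_t$. Then
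$$f^\top(q_t-\widehat q_t)=\sum_z\widehat q_t(z)(P-\widehat P_t)V(z).$$
Apply AM–GM and (4) where $n_t>\nu$, and Lemma 1 elsewhere. This gives
$$\|q_t-\widehat q_t\|_1\le w_t:=\min\big\{2L,\ \widehat q_t^\top(\psi_t/8+\chi_t)+CL^2d\iota/\nu\big\}.$$

*One stage.* Let $\nabla_t\in[-2,2]^{X\times A}$ be a subgradient of $f_t/\lambda+[F_t]^+$ at $\widehat q_t$. Give the base learner the loss $(2+\nabla_t+\psi_t)/5$, and set $U_t:=[F_t(\widehat q_t)]^++w_t$. Then $[F_t(q_t)]^+\le U_t\le4L$. Convexity and Lipschitz continuity give
$$\frac{f_t(q_t)-f_t(q)}\lambda+U_t\le\nabla_t^\top(q_t-q)+4w_t.$$
By (2),
$$4w_t\le\psi_t^\top q_t+8\chi_t^\top q_t+O(L^2h_t^2+L^2d\iota/\nu).$$

Lemmas 1 and 2, together with $\widehat q_t(z)\le2q_t(z)+2h_t^2$, show that $\sum_t\psi_t(z)=\widetilde O(\nu+Sd)$ for every $z$. Since $n^{-1/2}\le\sqrt\nu/n$ for $n\le\nu$, they also give
$$\sum_t\chi_t^\top q_t=\widetilde O(Ld\sqrt{S\nu})=\widetilde O(L\nu+Ld^3).$$
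Lemma 4 bounds $\sum_t(\nabla_t+\psi_t)^\top(q_t-q)$ by $5K_0$. So the analogue of Lemma 7 holds with
$$K=\widetilde O(L\nu+L^2dT/\nu+Ld^3)=\widetilde O(L^{3/2}\sqrt{dT}+Ld^3).$$
End each stage when its certificates reach $3K$, and conclude as in Theorem 1. ∎

## D Omitted proof for safety

**Proof of Theorem 3.** Let $I_t$ indicate that $\pi_t$ is run. The episodes with $I_t=1$ form a valid interaction with an adaptive adversary, of length at most $T$. Theorem 1 therefore applies to them and to the pending proposal. For every $i$,
$$\bar g_i^\top q_t-\alpha_i\le\theta_tU_t-(1-\theta_t)\rho=0.$$

For feasible $q$, the identity $1-\theta_t=\theta_tU_t/\rho$ gives
$$\sum_t\ell_t^\top(q_t-q)\le\sum_t\ell_t^\top(q^{\pi_t}-q)+\frac L\rho\sum_t\theta_tU_t.$$
The coin $I_t$ is drawn after $\ell_t$ is chosen. By Azuma's inequality, applied coordinatewise for $q$, the right-hand side is at most
$$\sum_t\frac{I_t}{\theta_t}\ell_t^\top(q^{\pi_t}-q)+\frac L\rho\sum_tI_tU_t+O\Big(\frac{L^2\sqrt{T\iota}}\rho\Big).$$
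Theorem 1 bounds the first two terms together by $(1/\theta_0+L/\rho)B(T,\delta/2)$. ∎

## E Omitted proof for constant violation

**Proof of Theorem 4.** With probability at least $1-\delta/2$, Theorem 1 holds in every run of the search. If run $j$ is not aborted, averaging its certificates shows that $\pi^\diamond$ has margin at least $\rho_j/2$. A run with $\rho_j\le\rho$ has feasible thresholds and is not aborted. Hence every run has $\rho_j\ge\rho/2$, and the margin passed to `S-CPS` is at least $\rho/4$.

The definition of $T_j$ gives $T_j=\widetilde O(L^2d/\rho_j^2+Ld^3/\rho_j)$, with no dependence on $T$. Run $j$ has violation at most $T_j\rho_j/2+2L$. Summing over $j$ proves the violation bound, since `S-CPS` adds no violation.

The regret of the search is at most $L\min\{T,\sum_jT_j\}$. Use $\min\{T,L^2d/\rho^2\}\le L\sqrt{dT}/\rho$ and add the bound of Theorem 3. ∎

## F Omitted proof of the lower bounds

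**Proof of Theorem 5.** We use the construction of Domingues et al. (2021). The learner waits for up to $L/3$ steps, descends a deterministic binary tree with $\Theta(S)$ leaves, and takes an action at a leaf. The triples (waiting time, leaf, action) form $k=\Theta(d)$ arms.

An arm leads to a good or a bad absorbing state. The bad state costs 1 in each of the last $L':=\lfloor L/3\rfloor$ steps, and all other costs vanish. Its probability is $1/2-\varepsilon$ for one hidden arm and $1/2$ for the others.

There is an absolute $c>0$ with the following property (Auer et al., 2002). If $\varepsilon\le\min\{1/4,c\sqrt{k/n}\}$, then for every algorithm some choice of hidden arm is pulled at most $n/4$ times in expectation during $n$ episodes. Let $p_t$ be the conditional probability of pulling it in episode $t$. By Markov's inequality,
$$\sum_{t\le n}(1-p_t)\ge n/2\quad\text{with probability at least }1/2.$$
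The expected cost of episode $t$ is $v^*+\varepsilon L'(1-p_t)$, where $v^*:=(1/2-\varepsilon)L'$.

*Item 1.* Take $n=T$ and $\varepsilon=c\sqrt{k/T}$. Use the cost either as the loss, with a vacuous constraint, or as the constraint, with threshold $v^*$.

*Item 2.* Keep this $\varepsilon$ and the threshold $v^*$, and set all losses to zero. Add an initial choice of a deterministic path with total cost $v^*-\rho$ and total loss $\Omega(L)$. Following this path is $\pi^\diamond$, and it reveals nothing about the hidden arm.

If the path has probability $b_t$, safety requires $b_t\rho\ge\varepsilon L'(1-p_t-b_t)$. Since $\varepsilon L'\le\rho$, this gives $b_t\ge\varepsilon L'(1-p_t)/(2\rho)$. The hidden arm is feasible and has zero loss. Thus, with probability at least $1/4$,
$$R_T=\Omega(L)\sum_tb_t=\Omega(L^2\sqrt{dT}/\rho).$$

*Item 3.* Without the extra path, take threshold $v^*+\rho$, $\varepsilon=4\rho/L'$ and $n=\lfloor c^2k/\varepsilon^2\rfloor\le T$. Then
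$$\mathcal V_T\ge\varepsilon L'n/2-\rho n=\rho n=\Omega(L^2d/\rho).\qquad∎$$

## G The base learner: proof of Lemma 4

### G.1 The algorithm

Set $\eta:=1/\sqrt{dT}\le1/(4L^2)$ and $\gamma:=40\eta L\iota$. We may assume $\gamma\le1/3$, since otherwise $LT\le K_0$. Start from the uniform policy, and write $\widehat q_t=\widehat q_t^{\,\pi_t}$ and $h_t=h_t(\pi_t)$.

A pair is *known* in episode $t$ if $\epsilon_t(z):=4L\sqrt{\omega_t(z)}\le1/2$. A visit is *live* if all earlier pairs of that episode are known.

**Held losses.** Let $\tilde c_t(z):=(1-3\gamma)^{t-s}c_s(z)$, where $s<t$ is the last episode with a live visit to $z$. If there is none, let $\tilde c_t(z):=0$.

**Corrections.** For a known pair $z$, let $\bar q_t:=\max\{\widehat q_t(z),1/T\}$, and choose $j$ with $2^{-j-1}<\bar q_t\le2^{-j}$. We say that episode $t$ belongs to the *cell* $(z,j)$. There are $O(d\iota)$ cells.

Within a cell we drop $z$, and $\sum'$ ranges over the episodes of that cell. Define
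$$u_t:=(1,\ 2^{-j}/\bar q_t),\qquad E_t:=\sum\nolimits'_{s<t}e_su_s,$$
$$\Sigma_t:=L^2+\sum\nolimits'_{s<t}e_s^2,\qquad \Lambda_t:=C(\iota\sqrt{\Sigma_t}+d^2\iota^2).$$
The correction and the bonus are
$$r_t:=\epsilon_t\,\mathrm{sign}\langle E_t,u_t\rangle,\qquad b_t:=\mathbb 1\Big\{\sum\nolimits'_{s<t}b_s<2^j\Lambda_t\Big\}.$$
The residual $e_t$ is zero if $z$ is not visited. If $z$ is visited and leads to $x'$, then $e_t:=V_t(x')-\widehat P_tV_t(z)-r_t$, with $V_t$ as below.

**Policy update.** Let $V_t(x_L):=0$. Going backwards over the layers, for $x\in X_k$ set
$$Q_t(z):=\begin{cases}\tilde c_t(z)+\widehat P_tV_t(z)+r_t(z)-b_t(z)&\text{if $z$ is known},\\-2(L-k)&\text{otherwise},\end{cases}$$
$$V_t(x):=-\frac1\eta\ln\sum_a\pi_t(a|x)e^{-\eta Q_t(x,a)}.$$
With $D_t(z):=Q_t(z)-V_t(x)$, set $\pi_{t+1}(a|x):=\pi_t(a|x)e^{-\eta D_t(x,a)}$. The functions $Q_t$ and $V_t$ are determined before episode $t$.

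### G.2 Analysis

By induction, $|Q_t|,|V_t|\le2(L-k)$ on layer $k$. Hence $|e_t|\le5L$.

Let $\zeta_t(z):=(P-\widehat P_t)V_t(z)$. On the clean event $|\zeta_t|\le\epsilon_t$, because $\|p-p'\|_1\le2\mathsf H(p,p')$. Whether this inequality holds is determined before the episode, and we stop all martingales below at its first failure. For known pairs,
$$\tilde c_t+PV_t-Q_t=\zeta_t-r_t+b_t.\tag{5}$$
For unknown pairs, the left-hand side lies in $[0,5L]$.

A pair becomes known after $O(L^2S\iota)$ visits. The total number of visits to unknown pairs is therefore $O(Ld^2\iota)$. By Lemma 1, the sum of their conditional probabilities is $O(Ld^2\iota^2)$.

All sums over episodes below range over an arbitrary initial segment.

**Step 1: variance and stability.** Since $e^y\le1+y+y^2$ for $y\le1$,
$$0\le\sum_a\pi_t(a|x)D_t(x,a)\le\eta\,\mathrm{Var}_{a\sim\pi_t(\cdot|x)}Q_t(x,a)\le1.\tag{6}$$

Run $\pi_t$ under $P$ from any state. Consider the sequence $V_t(x_k),Q_t(z_k),V_t(x_{k+1}),\dots$, stopped at the $Q$-value of the first unknown pair. It is bounded by $2L$. By (5) and (6), its conditional mean increments total at most 3 in absolute value per layer. Its martingale part is therefore bounded by $7L$. Orthogonality of the increments gives
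$$\mathbb E\Big[\sum\mathrm{Var}_{a\sim\pi_t}Q_t(x_k,a)+\sum\mathrm{Var}_{x'\sim P(\cdot|z_k)}V_t(x')\Big]\le49L^2,\tag{7}$$
where the sums cover the steps of the stopped sequence.

The centered partial sums of $D_t(z_k)$ have increments at most $4L$. By (7) and Kolmogorov's inequality, from any state they rise by more than $14L$ with probability at most $1/4$. By the Markov property, they exceed $18Li$ with probability at most $4^{-i}$. Take $i=\lceil\iota\rceil$ and restore the means using (6). Then all partial sums along the stopped trajectory are at most $40L\iota$, except with probability at most $\eta^2\le\gamma^2$.

Let $p_t(z)$ be the probability of a live visit to $z$. The update multiplies the probability of a trajectory prefix by $\exp(-\eta\sum_kD_t(z_k))$, and known pairs remain known. Thus $p_{t+1}\ge e^{-\gamma}(p_t-\gamma^2)$, which implies
$$p_{t+1}(z)+\gamma\ge(1-\gamma)(p_t(z)+\gamma).\tag{8}$$

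**Step 2: held losses.** Fix $z$, and let $J_t$ indicate a live visit. Put
$$a_t:=p_t+\gamma,\qquad y_t:=(1-2\gamma)\tilde c_t,\qquad \Phi_t:=\tilde c_t/a_t.$$
By (8), $\Phi_{t+1}\le(y_t+J_t(c_t-y_t))/a_t$. Therefore
$$\tilde c_t-c_t+\Phi_{t+1}-\Phi_t\le Y_t:=\tilde c_t-c_t+\frac{J_t(c_t-y_t)-2\gamma\tilde c_t}{a_t}.$$
Using $\mathbb E_tJ_t=a_t-\gamma$ gives $\mathbb E_tY_t\le2\gamma-\gamma(c_t+y_t)/a_t$.

The random part of $\gamma Y_t$, namely $\gamma J_t(c_t-y_t)/a_t$, is at most 1. Its second moment is at most $\gamma^2(c_t+y_t)/a_t$. Hence $\ln\mathbb E_te^{\gamma Y_t}\le2\gamma^2$. Since $\Phi_1=0$ and $\Phi_t\ge0$, Ville's inequality shows that w.h.p., for all $z$,
$$\sum_t(\tilde c_t(z)-c_t(z))\le2\gamma T+O(\iota/\gamma).\tag{9}$$

In the other direction, consecutive live visits $s<t$ satisfy $\tilde c_t\ge c_s-3\gamma(t-s)$. So $\sum_tJ_t(c_t-\tilde c_t)\le1+3\gamma T$. Sum over $z$, add the $O(L^2d^2\iota)$ visits that are not live, and apply Azuma's inequality. This gives
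$$\sum_t(c_t-\tilde c_t)^\top q_t\le O\big(\iota L\sqrt{dT}+\iota L^2d^2\big).\tag{10}$$

**Step 3: corrections.** Fix a cell $(z,j)$. We have $\mathbb E_te_t=q_t(\zeta_t-r_t)$. The choice of $r_t$ thus ensures $\langle E_t,u_t\rangle\,\mathbb E_te_t\le0$.

Let $Z_t:=\sqrt{\|E_t\|_2^2+\Sigma_t}$. Since $\|u_t\|_2^2\le5$, concavity of the square root gives
$$Z_{t+1}-Z_t\le\frac{e_t\langle E_t,u_t\rangle}{Z_t}+\frac{3e_t^2}{\sqrt{\Sigma_t}}.$$
The first term has nonpositive conditional mean and absolute value at most $3|e_t|$. By (M2), its sum before episode $t$ is at most $O(\iota\sqrt{\Sigma_t})$. The second term sums to $O(\sqrt{\Sigma_t})$, because $\Sigma_{s+1}\le26\Sigma_s$.

Thus $\|E_t\|_2=O(\iota\sqrt{\Sigma_t})$. Applying (M2) to each coordinate of $E_t$ yields
$$\Big\|\sum\nolimits'_{s<t}q_s(\zeta_s-r_s)\,u_s\Big\|_2=O(\iota\sqrt{\Sigma_t}).\tag{11}$$

*The second coordinate of (11) handles the comparator.* By (2),
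$$|\bar q_s-q_s|\le2\sqrt{q_s}\,h_s+h_s^2+1/T.$$
Lemmas 1 and 2 then imply
$$\sum\nolimits'|\bar q_s-q_s|\,\epsilon_s\le\sum\nolimits'\big(q_s\epsilon_s^2+2h_s^2+1/T\big)=O(d^2\iota^2).$$
Replacing $q_s$ by $\bar q_s$ in (11) therefore gives $\sum'_{s<t}(r_s-\zeta_s)\le2^j\Lambda_t$.

Take the last episode $t$ of the cell with $b_t=0$. By the definition of $b_t$, the terms $r_s-\zeta_s-b_s$ before $t$ have nonpositive sum. The term at $t$ is at most 1, and every later term is nonpositive. If there is no such $t$, all terms are nonpositive. Summing over $j$ and including the episodes in which $z$ is unknown gives, for every $z$,
$$\sum_t(Q_t-\tilde c_t-PV_t)(z)\le O(\iota).\tag{12}$$

*The first coordinate of (11) handles the learner.* Let $\Lambda$ be the value of $\Lambda_t$ after the segment. We have $\sum'b_t\le2^j\Lambda+1$, and (2) gives $q_t\le2^{1-j}+2h_t^2$. Together with (11),
$$\sum\nolimits'q_t(\zeta_t-r_t+b_t)\le O(\Lambda).$$

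It remains to sum $\Lambda$ over the cells. At a visit, $e_t^2\le2(V_t(x')-PV_t(z))^2+2$. By (7), the squared residuals before the first unknown pair of an episode have conditional expected sum $O(L^2)$. No episode contributes more than $25L^3$, and only $O(Ld^2\iota)$ episodes contain an unknown pair. By (M1), all squared residuals together sum to $O(L^2T+L^4d^2\iota)$.

Apply Cauchy–Schwarz over the $O(d\iota)$ cells, use (5), and add the unknown pairs. This gives
$$\sum_tq_t^\top(\tilde c_t+PV_t-Q_t)\le O\big(\iota^3(L\sqrt{dT}+Ld^3)\big).\tag{13}$$

**Step 4: conclusion.** By conservation of flow, every $q\in\mathcal Q$ satisfies
$$\tilde c_t^\top q-V_t(x_0)=q^\top(\tilde c_t+PV_t-Q_t)+q^\top D_t.\tag{14}$$

For the learner, (6) and (7) give $\sum_tq_t^\top D_t\le49\eta L^2T+O(L^2d^2\iota^2)$, where the last term covers the steps after an unknown pair. Combining this with (10), (13) and (14),
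$$\sum_t\big(c_t^\top q_t-V_t(x_0)\big)\le O\big(\iota^3(L\sqrt{dT}+Ld^3)\big).$$

For a comparator, the policy update telescopes to $-\sum_tD_t(z)\le\ln|A|/\eta$ at every pair. Combining this with (9), (12) and (14), simultaneously for all $q\in\mathcal Q$,
$$\sum_t\big(V_t(x_0)-c_t^\top q\big)\le L\Big(\frac{\ln|A|}\eta+2\gamma T+O(\iota/\gamma)\Big)=O(\iota L\sqrt{dT}).$$
Adding the last two inequalities proves Lemma 4. ∎
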